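\documentclass{article}
\usepackage{fullpage,amsthm,amsmath,amssymb,booktabs,hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\MMD}{\mathrm{MMD}_k}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\E}{\mathbb E}
\newcommand{\Hs}{\mathcal H}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Beyond the quadratic sandwich: optimal universal estimation\\
with kernelised functional Bregman divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernelised functional Bregman divergence compares two distributions through a convex function of their kernel mean embeddings.
Tsuchida and Nielsen showed that, for radial generators with curvature bounded above and below, such a divergence lies between two multiples of the squared maximum mean discrepancy (MMD). They deduced a universal estimation bound that loses a condition number in the approximation error.
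We remove both curvature bounds, and determine up to absolute constants how the square root of any radial divergence responds to an MMD perturbation of its second argument.
This gives an oracle inequality with leading constant one, valid under dependence and contamination. For every differentiable radial generator in their class, its remainder has the minimax order over bounded kernels. A version holds for non-radial generators.
For the Gaussian kernel we find the minimax rate whenever the two Hessian eigenvalues of the generator are comparable. For the $\alpha$-th power of the norm it is $n^{-\min\{\alpha-1,\,\alpha/4,\,1/2\}}$.
When $1<\alpha<2$, the minimum divergence estimator misses this rate by a power of $n$, and an estimator that discards isolated observations attains it.
\end{abstract}

\section{Introduction}
A differentiable convex function $F$ on a Hilbert space $\Hs$ has the Bregman divergence~\cite{Br}
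\[
d_F(u,v)=F(u)-F(v)-\langle\nabla F(v),u-v\rangle .
\]
Tsuchida and Nielsen~\cite{TN} compose $F$ with a kernel mean embedding $\mu$. With $\Phi=F\circ\mu$, this gives the kernelised functional Bregman divergence (k-FBD) $d_\Phi(p,q)=d_F(\mu(p),\mu(q))$. Their principal example is the deformed squared MMD, for which $F(u)=\phi(\|u\|)$. Suppose that $\phi$ is $C^2$, $\phi'(0)=0$, and $m\le\phi''\le L$ on $[0,R]$. Their sandwich theorem states that, for embeddings of norm at most $R$,
\begin{equation}\label{eq:old}
\tfrac m2\,\MMD^2(p,q)\le d_\Phi(p,q)\le\tfrac L2\,\MMD^2(p,q).
\end{equation}
Let $\widehat p_n$ be the empirical distribution of a sample from $p_0$, and let $\widehat\theta_n$ minimise $d_\Phi(p_\theta,\widehat p_n)$ over an arbitrary model. From~\eqref{eq:old} they derive
\begin{equation}\label{eq:oldest}
\E\sqrt{d_\Phi(p_{\widehat\theta_n},p_0)}\le\frac{L}{\sqrt{2m}}\inf_\theta\MMD(p_\theta,p_0)+\Big(\sqrt{\frac L2}+\frac L{\sqrt{2m}}\Big)\E\,\MMD(\widehat p_n,p_0).
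\end{equation}

This bound has two limitations. It needs $0<m\le L<\infty$, which fails for every power $\phi(r)=r^\alpha$ except the square. Also, its first term is at least $\sqrt{L/m}\,\inf_\theta\sqrt{d_\Phi(p_\theta,p_0)}$. Under misspecification it therefore does not show that the estimator approaches the best divergence available in the model, as is known for the MMD~\cite{CA}. The constants in~\eqref{eq:old} cannot be improved on the ball of radius $R$, as nearby collinear points show. We address both limitations by comparing three points instead of two.

\subsection{Contributions}
\begin{itemize}
\item We prove a sandwich theorem for every differentiable convex radial generator (Theorem~\ref{thm:sandwich}). Its main part identifies the modulus of continuity of $v\mapsto\sqrt{d_F(u,v)}$, uniformly in $u$, with
\[
\omega_R(\varepsilon)=\sup\Big\{\nu(I)\sqrt{|J|/\nu(J)}\ :\ I\subseteq J\subseteq[0,R]\text{ intervals},\ |I|\le\varepsilon\Big\},\qquad\nu=d\phi',
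\]
up to the factors $1/4$ and $7$.
\item We replace~\eqref{eq:oldest} by an oracle inequality with leading constant one, and prove a lower bound for all estimators (Theorem~\ref{thm:universal}). Both hold for non-radial generators. For the differentiable radial generators of~\cite{TN} they match, and the minimax regret has order $\omega_R(R/\sqrt n)$. We characterise when this is of order $n^{-1/2}$ (Proposition~\ref{prop:rates}).
\item For the Gaussian kernel we determine the minimax regret of every radial generator with $\phi''(r)\asymp\phi'(r)/r$, and give an explicit estimator attaining it (Theorem~\ref{thm:gauss}).
\item We obtain an oracle inequality for the kernelised Kullback--Leibler (KL) divergence, which~\cite{TN} introduces formally (Proposition~\ref{prop:kl}).
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
&Tsuchida and Nielsen~\cite{TN}&This paper\\
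\midrule
Deformation in the sandwich&$C^2$, with $m>0$ for a lower bound&convex and $C^1$\\
Factor on $\inf_\theta\sqrt{d_\Phi(p_\theta,p_0)}$&at least $\sqrt{L/m}$&$1$\\
Estimation with $r^\alpha$&$\alpha=2$&all $\alpha>1$\\
Lower bounds over bounded kernels&none&matching order\\
Lower bounds for the Gaussian kernel&none&matching order\\
\bottomrule
\end{tabular}
\caption{Comparison of guarantees for the deformed squared MMD. Theorems~\ref{thm:sandwich}, \ref{thm:universal} and~\ref{thm:gauss} give the hypotheses.}
\end{table}

\section{Background}
\subsection{Generators}
Let $\Hs\ne\{0\}$ be a real separable Hilbert space and $B_R$ its closed ball of radius $R$ about the origin. A \emph{generator} is a convex Fr\'echet differentiable function $F$ on an open convex neighbourhood of $B_R$. We do not need strict convexity.

\begin{definition}
A \emph{deformation} is a convex $\phi\in C^1[0,R]$ with $\phi(0)=\phi'(0)=0$. It is \emph{regular} if it is $C^2$ with $\phi''>0$ on $(0,R]$. We write $\psi=\phi'$ and $\lambda(r)=\psi(r)/r$. The \emph{curvature measure} $\nu$ is given by $\nu([a,b])=\psi(b)-\psi(a)$.
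\end{definition}
Extending $\phi$ affinely beyond $R$ makes $F(u)=\phi(\|u\|)$ a generator, with $\nabla F(v)=\lambda(\|v\|)v$ and $\nabla F(0)=0$. Up to an additive constant, every radial generator has this form on $B_R$. The deformed generators of~\cite{TN} that are differentiable at the origin are regular.

\subsection{Kernel mean embeddings and MMD}
Let $k(x,y)=\langle\zeta(x),\zeta(y)\rangle$ for a measurable feature map $\zeta:\mathcal X\to B_R$. The usual choice is $\zeta(x)=k(x,\cdot)$ in the reproducing kernel Hilbert space of a kernel with $k(x,x)\le R^2$. Put $\mu(p)=\int\zeta\,dp$ and $\MMD(p,q)=\|\mu(p)-\mu(q)\|$. Suppose that $(X_i)$ is stationary with marginal $p_0$, and that
$\sum_{i\ge1}|\E\langle\zeta(X_i)-\mu(p_0),\zeta(X_0)-\mu(p_0)\rangle|\le\rho$.
Expanding the square gives, as in~\cite{CA},
\begin{equation}\label{eq:emp}
\E\,\MMD(\widehat p_n,p_0)\le\sqrt{(R^2+2\rho)/n}.
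\end{equation}

\subsection{Regret and tests}
For a model $(p_\theta)_{\theta\in\Theta}$ and a target $p_0$, the \emph{regret} is
\[
\Reg(\theta)=\sqrt{d_\Phi(p_\theta,p_0)}-\inf_{\theta'\in\Theta}\sqrt{d_\Phi(p_{\theta'},p_0)}.
\]
We write estimators as measurable minimisers. If none exists, near minimisers over a countable dense subset of the embedded model give the same bounds up to an arbitrarily small term.

Our lower bounds use Le Cam's inequality~\cite[Chapter 2]{Ts}. For any test between $P$ and $P'$ based on $n$ independent observations,
\begin{equation}\label{eq:lecam}
\text{the sum of the two error probabilities}\ \ge\ \tfrac12\Big(\int\sqrt{dP\,dP'}\Big)^{2n}.
\end{equation}

\section{Properties of the kernelised divergence}
The longer proofs are in Appendix~\ref{app:proofs}.

\subsection{The three-point modulus}
For a generator $F$, let
\[
\Omega_R(\varepsilon)=\sup\Big\{\big|\sqrt{d_F(u,v)}-\sqrt{d_F(u,v')}\big|\ :\ u,v,v'\in B_R,\ \|v-v'\|\le\varepsilon\Big\}.
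\]
Subdividing the segment $[v,v']$ shows that
\begin{equation}\label{eq:subadd}
\Omega_R(t)\le(1+t/\varepsilon)\,\Omega_R(\varepsilon)\qquad(t\ge0,\ \varepsilon>0).
\end{equation}

\begin{proposition}\label{prop:smooth}
If $F$ is $C^2$ on $B_R$ with $m\,\mathrm{Id}\preceq\nabla^2F\preceq L\,\mathrm{Id}$ and $m>0$, then $\Omega_R(\varepsilon)\le L\varepsilon/\sqrt{2m}$.
\end{proposition}
\begin{proof}
The gradient of $d_F(u,\cdot)$ at $v$ is $\nabla^2F(v)(v-u)$, and $d_F(u,v)\ge\frac m2\|u-v\|^2$. Hence the continuous function $\sqrt{d_F(u,\cdot)}$ has gradient of norm at most $L/\sqrt{2m}$ away from $u$.
\end{proof}

A change in the divergence need not change which element of a model is best. The next lemma converts any such change into a reversal of preference between two candidates.

\begin{lemma}\label{lem:balance}
Let $u,v,v'\in B_{R/3}$ and $\Delta=|\sqrt{d_F(u,v)}-\sqrt{d_F(u,v')}|$. There are $u_1,u_2\in B_R$ such that
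\[
\sqrt{d_F(u_2,v)}-\sqrt{d_F(u_1,v)}\ge\Delta/4,\qquad\sqrt{d_F(u_1,v')}-\sqrt{d_F(u_2,v')}\ge\Delta/4 .
\]
\end{lemma}
\begin{proof}
Write $d_F(\cdot,v)=S+A/2$ and $d_F(\cdot,v')=S-A/2$. Then $A$ is affine, $S$ is continuous and $S\ge|A|/2$. Since $A(v)\le0\le A(v')$, some $w\in[v,v']$ has $A(w)=0$. By convexity in the first argument,
\[
S(w)=d_F(w,v)=d_F(w,v')\le\min\{d_F(v',v),d_F(v,v')\}.
\]
If $|A(u)|\le2S(w)$, then $\Delta^2\le|A(u)|\le2S(w)$, and we take $(u_1,u_2)=(v,v')$.

Otherwise consider $u$ and its reflection $2w-u\in B_R$. The function $A$ takes opposite values at these points, and $S>S(w)$ at both. Let $u_1$ be the one with the smaller value of $S$. On the segment from $w$ to the other there is a point $u_2$ with $S(u_2)=S(u_1)$, and $|A(u_2)-A(u_1)|\ge|A(u)|$. After exchanging labels if necessary,
\[
d_F(u_2,v)-d_F(u_1,v)=d_F(u_1,v')-d_F(u_2,v')\ge|A(u)|/2 .
\]
Put $G=\sqrt{d_F(u,v)}+\sqrt{d_F(u,v')}$, so that $|A(u)|=\Delta G$. The four divergences in the display are at most $2S(u)\le G^2$. Both differences of square roots are therefore at least $|A(u)|/(4G)=\Delta/4$.
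\end{proof}

\subsection{Deformed squared MMD}
Now let $F(u)=\phi(\|u\|)$ for a deformation $\phi$. Write $u=re_u$ and $v=se$ with $r,s\ge0$ and unit vectors $e_u,e$, and let $t=\|u-v\|$. Since $t^2=(r-s)^2+rs\|e_u-e\|^2$, we have
\begin{equation}\label{eq:polar}
\begin{aligned}
d_F(u,v)-d_\phi(r,s)&=\psi(s)\big(r-\langle u,e\rangle\big)=\frac{r\psi(s)}2\|e_u-e\|^2=\frac{\lambda(s)}2\big(t^2-(r-s)^2\big),\\
d_\phi(r,s)&=\int_{r\wedge s}^{r\vee s}|r-y|\,\nu(dy).
\end{aligned}
\end{equation}
The first line is zero when $s=0$. If $m\le\phi''\le L$, then $m\le\lambda\le L$, and~\eqref{eq:polar} gives~\eqref{eq:old} with the same constants.

In general the role of $m$ and $L$ is taken by
\[
\nu^-(t)=\inf_{|I|=t}\nu(I),\qquad\nu^+(t)=\sup_{|I|\le t}\nu(I),\qquad
\omega_R(\varepsilon)=\sup_{I\subseteq J,\ |I|\le\varepsilon}\nu(I)\sqrt{\frac{|J|}{\nu(J)}} .
\]
Here $I,J$ are closed subintervals of $[0,R]$, and terms with $\nu(I)=0$ are zero.

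\begin{theorem}\label{thm:sandwich}
Let $\phi$ be any deformation.
\begin{enumerate}
\item \textbf{Two points.} For $u,v\in B_R$ at distance $t>0$,
\[
\tfrac14\,t\,\nu^-(t/4)\le d_F(u,v)\le3\,t\,\nu^+(t).
\]
For $t\le R$, the infimum of $d_F$ over such pairs is at most $t\nu^-(t)$, and the supremum is at least $t\nu^+(t)/2$.
\item \textbf{Three points.} For every $\varepsilon>0$,
\[
\tfrac14\,\omega_R(\varepsilon)\le\Omega_R(\varepsilon)\le7\,\omega_R(\varepsilon).
\]
In particular, $\big|\sqrt{d_\Phi(p,q)}-\sqrt{d_\Phi(p,q')}\big|\le7\,\omega_R(\MMD(q,q'))$ for all distributions $p,q,q'$.
\end{enumerate}
\end{theorem}

The modulus is large when a short interval $I$ of high curvature lies in a longer interval $J$ of low average curvature. Low curvature alone does not make it large.

\begin{proposition}\label{prop:rates}
For every deformation, $\omega_R(\varepsilon)\le\sqrt{R\,\nu^+(\varepsilon)}\to0$ as $\varepsilon\to0$. For a regular deformation,
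\[
\sup_{\varepsilon>0}\frac{\omega_R(\varepsilon)}\varepsilon=\lim_{\varepsilon\to0}\frac{\omega_R(\varepsilon)}\varepsilon=K_\phi:=\sup_{|J|>0,\ 0<s\in J}\phi''(s)\sqrt{\frac{|J|}{\nu(J)}}\in(0,\infty].
\]
If $\phi''$ is $\Lambda$-Lipschitz and at most $L$, then $K_\phi\le2\sqrt{\max\{L,\Lambda R\}}$. If $\phi''$ is nondecreasing, then $K_\phi\le\sup_{0<r\le R}\phi''(r)/\sqrt{\lambda(r)}$.
\end{proposition}
\begin{proof}
The first claim follows from $\nu(I)\le\nu(J)$ and uniform continuity of $\psi$. Integrating $\phi''$ over $I$ gives $\omega_R(\varepsilon)\le K_\phi\varepsilon$. Shrinking $I$ to $s$ inside a fixed $J$ gives $\liminf\omega_R(\varepsilon)/\varepsilon\ge K_\phi$.

In the Lipschitz case let $h=\phi''(s)$. Then $\phi''\ge h/2$ on a subinterval of $J$ of length $\min\{|J|/2,h/(2\Lambda)\}$, so $\nu(J)/|J|\ge\min\{h/4,h^2/(4\Lambda R)\}$. In the monotone case let $r=\max J$. Then $\phi''(s)\le\phi''(r)$, and $\nu(J)/|J|\ge\lambda(r)$ because $\psi$ is convex.
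\end{proof}

Table~\ref{tab:examples} applies these bounds to examples from~\cite{TN}. For $r^\alpha$ with $1<\alpha<2$, concavity of $\psi$ gives $\nu(I)\le\alpha\varepsilon^{\alpha-1}$ and $\nu(J)/|J|\ge\phi''(R)$. The choice $I=[0,\varepsilon]$, $J=[0,R]$ gives the matching lower bound.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
$\phi(r)$&Coefficient $L/\sqrt{2m}$ in~\eqref{eq:oldest}&$\omega_R(\varepsilon)$ for $\varepsilon\le R$\\
\midrule
$e^r-1-r$&$e^R/\sqrt2$&$\le\sqrt{1+R}\;e^{R/2}\,\varepsilon$\\[2pt]
$2\log\cosh r$&$\cosh R$&$\le\sqrt{8\max\{1,R\}}\;\varepsilon$\\[2pt]
$r^\alpha$, $\alpha>2$&$\infty$&$\le(\alpha-1)\sqrt\alpha\,R^{\alpha/2-1}\varepsilon$\\[2pt]
$r^\alpha$, $1<\alpha<2$&$\infty$&$\asymp_\alpha R^{1-\alpha/2}\varepsilon^{\alpha-1}$\\
\bottomrule
\end{tabular}
\caption{The three-point modulus for some deformations.}\label{tab:examples}
\end{table}

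\section{Applications}
\subsection{Universal and robust estimation}
Fix a generator $F$ and a contamination level $\eta\in[0,1)$. For $n$ independent observations from $(1-\eta)p_0+\eta Q$, the minimax regret is
\[
\mathfrak M_n(\eta)=\sup_{\zeta,\ \text{model}}\ \inf_{\theta_n}\ \sup_{p_0,Q}\ \E\,\Reg(\theta_n).
\]
The outer supremum runs over feature maps into $B_R$ and over models. The estimator $\theta_n$ may depend on both, and may be randomised.

\begin{theorem}\label{thm:universal}
Let $F$ be any generator and $\widehat\theta_n\in\argmin_\theta d_\Phi(p_\theta,\widehat p_n)$.
\begin{enumerate}
\item For every model, target $p_0$ and data set, $\Reg(\widehat\theta_n)\le2\,\Omega_R(\MMD(\widehat p_n,p_0))$. If $\E\,\MMD(\widehat p_n,p_0)\le\varepsilon$, then
\[
\E\sqrt{d_\Phi(p_{\widehat\theta_n},p_0)}\le\inf_\theta\sqrt{d_\Phi(p_\theta,p_0)}+4\,\Omega_R(\varepsilon).
\]
For a radial generator the remainder is at most $28\,\omega_R(\varepsilon)$.
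\item With $\varepsilon=R\max\{n^{-1/2},\eta\}$,
\[
\tfrac1{37}\,\Omega_{R/3}(\varepsilon)\le\mathfrak M_n(\eta)\le8\,\Omega_R(\varepsilon).
\]
\item For every regular deformation, $\mathfrak M_n(\eta)\asymp\omega_R(R\max\{n^{-1/2},\eta\})$, with constants depending only on $\phi$ and $R$. The estimator $\widehat\theta_n$ attains this order. In particular, $\mathfrak M_n(0)=O(n^{-1/2})$ if and only if $K_\phi<\infty$.
\end{enumerate}
\end{theorem}

By~\eqref{eq:emp}, part 1 covers dependent data with $\varepsilon=\sqrt{(R^2+2\rho)/n}$. Under the hypotheses of~\eqref{eq:oldest}, part 1 and Proposition~\ref{prop:smooth} give
\[
\E\sqrt{d_\Phi(p_{\widehat\theta_n},p_0)}\le\inf_\theta\sqrt{d_\Phi(p_\theta,p_0)}+\frac{2L}{\sqrt{2m}}\sqrt{\frac{R^2+2\rho}n}.
\]
The approximation term is smaller than that of~\eqref{eq:oldest} by a factor of at least $\sqrt{L/m}$, and the coefficient of the remainder is at most twice as large. For $\phi(r)=r^2$ and $R=1$ this is Theorem 3.1 of~\cite{CA}.

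The examples $\phi(r)=r$ and $\phi(r)=e^r$ are also left uncovered in~\cite{TN}. They have $\phi'(0)>0$, which rules out uniformly vanishing regret. Indeed, take $k(x,y)=xy$ on $[-R,R]$, the model $\{\delta_R,\delta_{-R}\}$, and two targets on $\{\pm R\}$ with means $\pm s$. The wrong choice increases the divergence, which is bounded, by $2R\phi'(s)\ge2R\phi'(0)$. For fixed $n$ the targets become indistinguishable as $s\to0$.

\subsection{The Gaussian kernel}
A fixed kernel can allow a faster rate than the worst one. Let $k(x,y)=\exp(-|x-y|^2/2)$ on $\mathbb R^d$, so that $R=1$. Let $\mathfrak G_n$ be the minimax regret with this kernel fixed and $\eta=0$.

Up to a constant, the criterion $d_\Phi(p_\theta,p_0)$ depends on $p_0$ only through $\nabla F(\mu(p_0))=\lambda(\|\mu(p_0)\|)\,\mu(p_0)$. We estimate the two factors separately. For $j\in\mathbb Z^d$, let $N_j$ be the number of observations in the cell $Q_j=j+[0,1)^d$. For $n\ge2$, put
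\begin{gather*}
w=\frac1n\sum_{j:\,N_j\ge2}\ \sum_{i:\,X_i\in Q_j}k(X_i,\cdot),\qquad
U=\frac1{n(n-1)}\sum_{i\ne i'}k(X_i,X_{i'}),\qquad\widehat s=\max\{\sqrt U,1/n\},\\
\widetilde\theta_n\in\argmin_\theta\ \big\{\phi(\|\mu(p_\theta)\|)-\lambda(\widehat s)\,\langle w,\mu(p_\theta)\rangle\big\}.
\end{gather*}
Thus $w$ omits each observation that is alone in its cell.

\begin{theorem}\label{thm:gauss}
Let $\phi$ be a regular deformation with $0<a\le r\phi''(r)/\phi'(r)\le b<\infty$ on $(0,1]$. Define
\[
\gamma_n=\sup_{0<s\le r\le1}\Gamma(s,r),\qquad\Gamma(s,r)=\psi(s)\sqrt{\frac r{\psi(r)}}\ \min\Big\{1,\frac1{\sqrt{nsr}}\Big\}.
\]
\begin{enumerate}
\item There are $c,C>0$, depending only on $a,b,d$, such that $c\gamma_n\le\mathfrak G_n\le C\gamma_n$ for $n\ge2$. For every model and every $p_0$, $\E\,\Reg(\widetilde\theta_n)\le C\gamma_n$.
\item For $\phi(r)=r^\alpha$,
\[
\mathfrak G_n\asymp\begin{cases}n^{-(\alpha-1)},&1<\alpha\le4/3,\\ n^{-\alpha/4},&4/3\le\alpha\le2,\\ n^{-1/2},&\alpha\ge2.\end{cases}
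\]
\item For $\phi(r)=r^\alpha$ with $1<\alpha<2$, the supremum of $\E\,\Reg(\widehat\theta_n)$ over models and targets has order $n^{-(\alpha-1)/2}$ as $n\to\infty$. This exceeds $\mathfrak G_n$ by a power of $n$.
\end{enumerate}
\end{theorem}
The hypothesis on $\phi$ holds for every example tabulated in~\cite{TN} with $\phi'(0)=0$. The cause of part 3 is that $\|\mu(\widehat p_n)\|\ge n^{-1/2}$, however small $\|\mu(p_0)\|$ may be.

\subsection{Kernelised KL divergence}
Let $\kappa$ be a continuous probability density on $\mathbb R^d$. For distributions on $\mathcal X\subseteq\mathbb R^d$, the kernelised entropy generates $d_\Phi(p,q)=\mathrm{KL}(\kappa*p\,\|\,\kappa*q)$. This generator is not defined on a ball, so it needs its own argument. Let $\kappa^+(y)$ and $\kappa^-(y)$ be the supremum and infimum of $\kappa(y-x)$ over $x\in\mathcal X$.

\begin{proposition}\label{prop:kl}
Suppose that $\kappa^->0$ and $V^2=\int(\kappa^+)^3(\kappa^-)^{-2}\,dy<\infty$, as holds for Gaussian $\kappa$ and bounded $\mathcal X$. For any model on $\mathcal X$ and independent observations from any $p_0$ on $\mathcal X$, we have $\E\,\Reg(\widehat\theta_n)\le V/\sqrt n$.
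\end{proposition}
\begin{proof}
Write $f_\theta,f_0,\widehat f$ for the convolutions of $p_\theta,p_0,\widehat p_n$ with $\kappa$. They lie between $\kappa^-$ and $\kappa^+$, so all integrals below are finite. Let $h=\log(\widehat f/f_0)$ and $Z^2=4\int\kappa^+h^2$. We have $|h|\le|\widehat f-f_0|/\kappa^-$ and $\operatorname{Var}\widehat f\le(\kappa^+)^2/(4n)$, so $\E Z^2\le V^2/n$. The Cauchy--Schwarz inequality and $\int(\sqrt{f_\theta}-\sqrt{f_0})^2\le\mathrm{KL}(f_\theta\|f_0)$ give $|\int(f_\theta-f_0)h|\le Z\sqrt{d_\Phi(p_\theta,p_0)}$. Since $d_\Phi(p_\theta,p_0)=d_\Phi(p_\theta,\widehat p_n)+\int f_\theta h$,
\[
d_\Phi(p_{\widehat\theta_n},p_0)-d_\Phi(p_\theta,p_0)\le\int(f_{\widehat\theta_n}-f_\theta)h\le Z\Big(\sqrt{d_\Phi(p_{\widehat\theta_n},p_0)}+\sqrt{d_\Phi(p_\theta,p_0)}\Big).
\]
Hence $\Reg(\widehat\theta_n)\le Z$.
\end{proof}

\section{Discussion and conclusion}
\subsection{Related works}
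\paragraph{Kernel minimum divergence estimation.}
The divergences, the estimator $\widehat\theta_n$ and the bounds~\eqref{eq:old}--\eqref{eq:oldest} are due to~\cite{TN}. The theory for the MMD is developed in~\cite{BBDG,CA}. Part 1 of Theorem~\ref{thm:universal} is the minimum distance argument used there, with $\Omega_R$ in place of the triangle inequality. The empirical embedding is minimax rate optimal in norm~\cite{TSM}. Theorem~\ref{thm:gauss} shows that this optimality does not pass to deformed divergences. Smoothing both data and model before minimising a divergence goes back at least to~\cite{BL}.

\paragraph{Inequalities for Bregman divergences.}
Two-point bounds for powers of a norm are classical~\cite{XR,Sp}, and part 1 of Theorem~\ref{thm:sandwich} is in that spirit. Estimate~\eqref{eq:elliptic} below is standard in the theory of N-functions~\cite{DE}. The closest three-point result we know is the $\mu$-defectiveness of square-root Bregman divergences~\cite{AMV}. It gives a finite constant, without an explicit value, for sums of smooth scalar generators whose second derivatives are bounded away from zero. Part 2 of Theorem~\ref{thm:sandwich} gives two-sided explicit bounds for radial generators without such assumptions.

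\paragraph{Statistical tools.}
Describing minimax rates by a modulus of continuity is the approach of Donoho and Liu~\cite{DL}. We use the methods of Le Cam and Assouad~\cite{Ts}, and the two-point contamination argument found in~\cite{CGR}. The statistic $U$ is a kernel version of the collision count~\cite{GR}. Discarding isolated observations is analogous to thresholding over an $\ell^2$ ball under $\ell^4$ loss~\cite{DJ}.

\subsection{Conclusion}
Universal estimation with a deformed squared MMD needs neither curvature bound and loses nothing in the approximation term. Its statistical cost is described by $\omega_R$ over all bounded kernels, and by $\gamma_n$ for the Gaussian kernel.

Some questions remain. For a general generator, the two bounds in Theorem~\ref{thm:universal} use the radii $R/3$ and $R$, and we have closed this gap for regular deformations only. Theorem~\ref{thm:gauss} treats independent uncontaminated data, and its constants depend on the dimension. We have not optimised the absolute constants.

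\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:sandwich}}
\paragraph{Two points.}
We use~\eqref{eq:polar}. Since $|r-s|\le t$, we have $d_\phi(r,s)\le t\nu^+(t)$. For $s>0$, we also have $\psi(s)\le\lceil s/t\rceil\nu^+(t)$ and $r-\langle u,e\rangle\le\min\{2t,t^2/(2s)\}$. The product of these is at most $2t\nu^+(t)$, which proves the upper bound.

If $|r-s|\ge t/2$, restrict the integral for $d_\phi(r,s)$ to the interval of length $t/4$ adjacent to $s$. This gives $d_\phi(r,s)\ge(t/4)\nu^-(t/4)$. If $|r-s|<t/2$, then $s>t/4$ because $r+s\ge t$. Hence $\psi(s)\ge\lfloor4s/t\rfloor\nu^-(t/4)\ge(2s/t)\nu^-(t/4)$, and~\eqref{eq:polar} gives $d_F(u,v)\ge\frac34t\nu^-(t/4)$.

For an interval $I=[s,s+t]$, the two divergences between $se$ and $(s+t)e$ sum to $t\nu(I)$. This proves the claims about the infimum and supremum.

\paragraph{Three points: lower bound.}
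Let $I=[s,s']\subseteq J=[x_0,x_1]$ with $\nu(I)>0$. On a ray from the origin $d_F$ equals $d_\phi$, and
\[
\big[d_\phi(x_1,s)-d_\phi(x_1,s')\big]+\big[d_\phi(x_0,s')-d_\phi(x_0,s)\big]=|J|\,\nu(I).
\]
One bracket is at least $|J|\nu(I)/2$, and all four divergences are at most $|J|\nu(J)$. The corresponding square roots differ by at least $\frac14\nu(I)\sqrt{|J|/\nu(J)}$.

\paragraph{Three points: upper bound.}
Write $\omega=\omega_R(\varepsilon)$, so that
\begin{equation}\label{eq:IJ}
\nu(I)^2|J|\le\omega^2\nu(J)\qquad\text{whenever }I\subseteq J\subseteq[0,R],\ |I|\le\varepsilon.
\end{equation}
If $\omega=0$ then $\phi=0$, so assume $\omega>0$. Let $v=se$ and $v'=s'e'$, with $s\le s'$ and $\|v-v'\|\le\varepsilon$. Then $s'-s\le\varepsilon$ and $s\|e-e'\|\le\varepsilon$. We pass from $v$ to $v'$ through $se'$. We show that a change of radius moves $\sqrt{d_F(u,\cdot)}$ by at most $4\omega$, and a change of direction by at most $2\sqrt2\,\omega$. This suffices because $4+2\sqrt2<7$. Put $r=\|u\|$.

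\emph{Change of radius.} For a unit vector $e$, let $D=d_F(u,se)$ and $D'=d_F(u,s'e)$. Put $x=\langle u,e\rangle$, $I=[s,s']$ and $\delta=\nu(I)$. Integration by parts gives
\[
D-D'=\int_I(x-y)\,\nu(dy).
\]
Suppose that $x\ge0$. Let $K$ be the smallest interval containing $I$ and $x$, so that $|D-D'|\le\delta|K|$. If $|K|\le2|I|$, then~\eqref{eq:IJ} with $J=I$ gives $|D-D'|\le2\omega^2$. Otherwise $x$ is an endpoint of $K$, and the half $J$ of $K$ farther from $x$ contains $I$. Since $\phi(r)\ge\phi(x)$, we have $D\ge d_\phi(x,s)$ and $D'\ge d_\phi(x,s')$. Therefore
\[
\max\{D,D'\}\ge\int_K|x-y|\,\nu(dy)\ge|J|\,\nu(J)\ge\frac{\delta^2|J|^2}{\omega^2}\ge\frac{|D-D'|^2}{4\omega^2}.
\]
In both cases $|\sqrt D-\sqrt{D'}|\le2\omega$.

Suppose that $x<0$. Let $D_0,D_0'$ be the values of $D,D'$ at $u=0$. Then
\[
D=D_0+\phi(r)+\psi(s)|x|,\qquad D'=D_0'+\phi(r)+\psi(s')|x|.
\]
By the previous case, $|D_0-D_0'|\le2\omega(\sqrt{D_0}+\sqrt{D_0'})\le2\omega(\sqrt D+\sqrt{D'})$. Take $J=[0,\max\{s',|x|/2\}]$. Using $\phi(r)\ge\frac{|x|}2\psi(|x|/2)$ and~\eqref{eq:IJ}, we get $D'\ge|x|\nu(J)/2\ge\delta^2x^2/(4\omega^2)$. Thus
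\[
|D-D'|\le|D_0-D_0'|+\delta|x|\le4\omega(\sqrt D+\sqrt{D'}).
\]

\emph{Change of direction.} Let $D=d_F(u,se)$, $D'=d_F(u,se')$ and $\vartheta=\|e-e'\|$. We may assume $r\psi(s)>0$, since otherwise $D=D'$. Split $[0,s]$ into $\lceil s/\varepsilon\rceil$ equal intervals, and let $I$ be one of largest measure. As $\vartheta\le\min\{2,\varepsilon/s\}$, we have $\psi(s)\vartheta\le2\nu(I)$. With $J=[0,\max\{s,r/2\}]$, inequality~\eqref{eq:IJ} gives
\begin{equation}\label{eq:angle}
\psi(s)\vartheta\le2\omega\sqrt{2\nu(J)/r}.
\end{equation}
If $\nu(J)\le2\psi(s)$, then~\eqref{eq:polar}, the triangle inequality and~\eqref{eq:angle} give
\[
|\sqrt D-\sqrt{D'}|\le\vartheta\sqrt{r\psi(s)/2}\le2\omega\sqrt{\nu(J)/\psi(s)}\le2\sqrt2\,\omega.
\]
Otherwise $r/2>s$, and $D,D'\ge d_\phi(r,s)\ge\frac r2(\psi(r/2)-\psi(s))\ge r\nu(J)/4$. By~\eqref{eq:angle},
\[
|D-D'|\le r\psi(s)\vartheta\le2\sqrt2\,\omega\sqrt{r\nu(J)}\le2\sqrt2\,\omega(\sqrt D+\sqrt{D'}).
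\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:universal}}
\paragraph{Part 1.}
The functions $\theta\mapsto\sqrt{d_\Phi(p_\theta,p_0)}$ and $\theta\mapsto\sqrt{d_\Phi(p_\theta,\widehat p_n)}$ differ by at most $\Omega_R(\MMD(\widehat p_n,p_0))$ everywhere. Since $\widehat\theta_n$ minimises the second, the first claim follows. The others follow from~\eqref{eq:subadd} and Theorem~\ref{thm:sandwich}.

\paragraph{Part 2.}
We have $\E\,\MMD(\widehat p_n,p_0)\le R/\sqrt n+2R\eta\le3\varepsilon$. Part 1 and~\eqref{eq:subadd} give the upper bound.

For the lower bound take $\mathcal X=B_R$ and $\zeta(x)=x$. Let $u,v,v'\in B_{R/3}$ with $0<\|v-v'\|\le\varepsilon$. Take $\Delta,u_1,u_2$ from Lemma~\ref{lem:balance}, and use the model $\{\delta_{u_1},\delta_{u_2}\}$. Put
\[
x_\pm=\frac{v+v'}2\pm\frac{2R}3\,\frac{v-v'}{\|v-v'\|}\in B_R,\qquad\tau=\frac{3\|v-v'\|}{4R}\le\frac34\max\{n^{-1/2},\eta\}.
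\]
Let $P_\tau$ give mass $(1\pm\tau)/2$ to $x_\pm$. The targets $P_\tau$ and $P_{-\tau}$ have embeddings $v$ and $v'$. An estimator is thus a test between them, and each error costs regret at least $\Delta/4$.

If $\eta\le n^{-1/2}$, take $Q=p_0$. By~\eqref{eq:lecam}, the error probabilities sum to at least $\frac12(1-\tau^2)^n\ge7/32$. If $\eta>n^{-1/2}$, contaminate $P_{\pm\tau}$ with $P_{\mp(1-\eta)\tau/\eta}$. Both sampling laws are then uniform on $\{x_\pm\}$, and the error probabilities sum to one. In either case one target has expected regret at least $7\Delta/256\ge\Delta/37$. Take the supremum over $u,v,v'$.

\paragraph{Part 3.}
By part 2, Theorem~\ref{thm:sandwich} and Proposition~\ref{prop:rates}, it suffices to show that $\omega_R(\varepsilon)\le C\omega_{R/3}(\varepsilon)$ for $\varepsilon\le R$. On $[R/12,R]$ both moduli lie between positive constants, so let $\varepsilon\le R/12$. Let $m_0>0$ and $L_0$ be the minimum and maximum of $\phi''$ on $[R/24,R]$. Taking $I=J\subseteq[R/6,R/3]$ shows that $\omega_{R/3}(\varepsilon)\ge\sqrt{m_0}\,\varepsilon$.

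Consider a pair $I\subseteq J$ in the definition of $\omega_R(\varepsilon)$. If $I\subseteq[R/12,R]$, then $\nu(I)\le L_0\varepsilon$. The right half of $J$ lies in $[R/24,R]$, so $\nu(J)\ge m_0|J|/2$, and the pair contributes at most $L_0\sqrt{2/m_0}\,\varepsilon$. Otherwise $I\subseteq[0,R/6]$. Then $J'=J\cap[0,R/3]$ contains $I$, and $|J'|\ge|J|/6$ and $\nu(J')\le\nu(J)$. The pair contributes at most $\sqrt6\,\omega_{R/3}(\varepsilon)$.\qed

\subsection{Proof of Theorem~\ref{thm:gauss}}
The constants $c,C>0$ depend only on $a,b,d$ and may change from line to line. By hypothesis, $\phi''\asymp\lambda$ and $|(\log\lambda)'(r)|\le(b+1)/r$. Hence $\psi$, $\lambda$ and $\phi''$ change by a bounded factor when their argument does. For $u,v\in B_1$ with norms $r,s$ and $\bar r=r\vee s>0$,
\begin{equation}\label{eq:elliptic}
c\,\lambda(\bar r)\|u-v\|^2\le d_F(u,v)\le4\bar r\psi(\bar r).
\end{equation}
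The upper bound follows from $d_F(u,v)\le\|\nabla F(u)-\nabla F(v)\|\,\|u-v\|$. If $r\wedge s\ge\bar r/2$, the lower bound is immediate from~\eqref{eq:polar}. Otherwise $d_\phi(r,s)\ge\int_{\bar r/2}^{\bar r}|r-y|\phi''(y)\,dy\ge c\lambda(\bar r)\bar r^2$, and $\|u-v\|\le2\bar r$.

From now on $v=\mu(p_0)$, $s=\|v\|>0$, $\bar s=\max\{s,1/n\}$ and $h=w-v$.

\begin{lemma}\label{lem:prune}
The following hold.
\begin{enumerate}
\item $\|w\|\le C\widehat s$ for every sample.
\item The variable $T=\sqrt{n\bar s}\,|\widehat s/\bar s-1|$ satisfies $\E T\le\sqrt8$.
\item There is a random variable $W\ge0$ with $\E W\le C$ such that, simultaneously for all distributions $q$,
\[
\|h\|\le W\min\{s,n^{-1/2}\},\qquad|\langle h,\mu(q)\rangle|\le W\sqrt{s\|\mu(q)\|/n}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The kernel is positive, at least $e^{-d/2}$ on $Q_j\times Q_j$, and at most $Ce^{-|j-l|^2/4}$ on $Q_j\times Q_l$. By Young's convolution inequality, every finite positive measure $q$ satisfies
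\begin{equation}\label{eq:cells}
c\sum_jq(Q_j)^2\le\|\mu(q)\|^2\le C\sum_jq(Q_j)^2.
\end{equation}

(1) By~\eqref{eq:cells}, $\|w\|^2\le Cn^{-2}\sum_{N_j\ge2}N_j^2\le Cn^{-2}\sum_jN_j(N_j-1)\le CU$.

(2) We have $\E U=\E v(X_1)=s^2$, $0\le v(x)\le s$ and $k^2\le k$. The variance formula for a U-statistic of order two gives
\[
\operatorname{Var}U\le\frac4n\E v(X_1)^2+\frac2{n(n-1)}\E k(X_1,X_2)^2\le\frac{4s^3}n+\frac{4s^2}{n^2}\le\frac{8\bar s^3}n.
\]
Now use $|\widehat s/\bar s-1|\le|\widehat s^{\,2}-\bar s^2|/\bar s^2\le|U-s^2|/\bar s^2$.

(3) Since $\E\|w\|^2\le C\,\E U=Cs^2$, we have $\E\|h\|\le Cs$. The discarded part of $\widehat p_n$ has mass at most $1/n$ in each cell, so its embedding has norm at most $Cn^{-1/2}$ by~\eqref{eq:cells}. With~\eqref{eq:emp}, this gives $\E\|h\|\le C\min\{s,n^{-1/2}\}$.

For the second estimate, let $\chi$ be the canonical feature map of the kernel $e^{x\cdot y}$. Then
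\[
k(x,y)=\langle\beta(x),\beta^*(y)\rangle,\qquad\beta(x)=e^{-|x|^2/2}\chi(2x),\qquad\beta^*(y)=e^{-|y|^2/2}\chi(y/2).
\]
Here $\|\beta\|\le C$ on $Q_0$ and $\|\beta^*(y)\|=e^{-3|y|^2/8}$. Put $\pi_j=p_0(Q_j)$ and
\[
\xi_j=\Big\|\frac{\mathbf 1\{N_j\ge2\}}n\sum_{i:\,X_i\in Q_j}\beta(X_i-j)-\int_{Q_j}\beta(x-j)\,p_0(dx)\Big\|.
\]
By translation invariance, $|h(y)|\le\sum_j\xi_je^{-3|y-j|^2/8}$. We claim that $\E\xi_j^4\le C\pi_j^2/n^2$.

If $n\pi_j\le1$, use $\xi_j\le C(\pi_j+N_j\mathbf 1\{N_j\ge2\}/n)$. The quantity $N_j^4\mathbf 1\{N_j\ge2\}$ is at most a constant times the sum of the falling factorials of $N_j$ of orders two and four. Their means are at most $(n\pi_j)^2$ and $(n\pi_j)^4$, and the claim follows.

If $n\pi_j>1$, then $n\xi_j\le\|\sum_iY_i\|+C$, where $Y_i$ is $\beta(X_i-j)\mathbf 1\{X_i\in Q_j\}$ minus its mean. Expanding the fourth power gives
\[
\E\Big\|\sum_iY_i\Big\|^4\le n\,\E\|Y_1\|^4+3n^2(\E\|Y_1\|^2)^2\le C(n\pi_j)^2,
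\]
which proves the claim.

Summing over $j$ and using~\eqref{eq:cells}, we get $\E\|\xi\|_{\ell^4}\le C\sqrt{s/n}$. For a distribution $q$, let $\mathbf q=(q(Q_l))_l$. The inequalities of H\"older and Young give
\[
|\langle h,\mu(q)\rangle|\le\int|h|\,dq\le C\|\xi\|_{\ell^4}\|\mathbf q\|_{\ell^{4/3}}\le C\|\xi\|_{\ell^4}\|\mathbf q\|_{\ell^1}^{1/2}\|\mathbf q\|_{\ell^2}^{1/2}\le C\|\xi\|_{\ell^4}\sqrt{\|\mu(q)\|}.
\]
Take $W=\|h\|/\min\{s,n^{-1/2}\}+C\sqrt{n/s}\,\|\xi\|_{\ell^4}$.
\end{proof}

\paragraph{Part 1: upper bound.}
Let $g=\lambda(\widehat s)w-\lambda(s)v$ be the error in the estimated gradient, and let $Z=C\gamma_n(1+T+W)$. We show that, for $C$ large enough, the embedding $u$ of any distribution satisfies
\begin{equation}\label{eq:key}
|\langle g,u-v\rangle|\le Z\sqrt{d_F(u,v)}+Z^2.
\end{equation}
Write $r=\|u\|$ and $D=d_F(u,v)$. By~\eqref{eq:elliptic}, $D\ge cr\psi(r)$ when $r\ge2s$.

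\emph{Case A: $s<1/n$ or $\widehat s\notin[s/2,2s]$.} Put $\sigma=\max\{\widehat s,\bar s\}\in[1/n,1]$. If $\widehat s\notin[\bar s/2,2\bar s]$, then $|\widehat s/\bar s-1|\ge\sigma/(2\bar s)$, so $T\ge\sqrt{n\sigma}/2$. Otherwise $s<1/n$ and $\sigma\le2/n$. Either way $\sqrt{n\sigma}\le2(1+T)$.

Lemma~\ref{lem:prune} gives $\|g\|\le C\psi(\sigma)$. If $r\ge2\sigma$, then
\[
|\langle g,u-v\rangle|\le C\psi(\sigma)r\le C\psi(\sigma)\sqrt{r/\psi(r)}\,\sqrt D\le C\sqrt{n\sigma}\,\Gamma(\sigma,r)\sqrt D.
\]
If $r<2\sigma$, then $|\langle g,u-v\rangle|\le C\sigma\psi(\sigma)\le Cn\sigma\,\Gamma(\sigma,\sigma)^2$. Both bounds imply~\eqref{eq:key}.

\emph{Case B: $s\ge1/n$ and $\widehat s\in[s/2,2s]$.} Write $g=g_1+g_2$, where $g_1=(\lambda(\widehat s)-\lambda(s))v$ and $g_2=\lambda(\widehat s)h$. The bound on $(\log\lambda)'$ gives $\|g_1\|\le C\psi(s)T/\sqrt{ns}$. With $\bar r=r\vee s$, inequality~\eqref{eq:elliptic} yields
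\[
|\langle g_1,u-v\rangle|\le CT\,\frac{\psi(s)}{\sqrt{ns}}\sqrt{\frac{\bar r}{\psi(\bar r)}}\,\sqrt D\le CT\,\Gamma(s,\bar r)\sqrt D.
\]
If $r\le2s$, then~\eqref{eq:elliptic} and Lemma~\ref{lem:prune} give
\[
|\langle g_2,u-v\rangle|\le C\sqrt{\lambda(s)}\,\|h\|\sqrt D\le CW\,\Gamma(s,s)\sqrt D.
\]
If $r>2s$, the two estimates in part 3 of the lemma give $|\langle h,u-v\rangle|\le2W\min\{sr,\sqrt{sr/n}\}$. Thus
\[
|\langle g_2,u-v\rangle|\le CW\psi(s)\,r\min\{1,(nsr)^{-1/2}\}\le CW\,\Gamma(s,r)\sqrt D.
\]
This proves~\eqref{eq:key}.

Fix $\theta$, and let $x^2=d_\Phi(p_{\widetilde\theta_n},p_0)$ and $y^2=d_\Phi(p_\theta,p_0)$ with $x,y\ge0$. By the definition of $\widetilde\theta_n$ and~\eqref{eq:key},
\[
x^2-y^2\le\langle g,\mu(p_{\widetilde\theta_n})-\mu(p_\theta)\rangle\le Z(x+y)+2Z^2.
\]
This forces $x-y\le2Z$. Hence $\E\,\Reg(\widetilde\theta_n)\le2\E Z\le C\gamma_n$.

\paragraph{Reduction to orthonormal features.}
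For fixed $n$, both constructions below use finitely many distributions on finitely many points. As the distances between the points tend to infinity, the Gram matrix tends to the identity, while the statistical experiment is only relabelled. The finitely many possible true and empirical divergences converge, and strict inequalities between their limits eventually hold. We may therefore compute as if the features of the points were orthonormal.

\paragraph{Part 1: lower bound.}
Fix $0<s\le r\le1$, now as free parameters. Put
\[
N=\lceil r^{-2}\rceil,\qquad r_0=N^{-1/2}\in[r/\sqrt2,r],\qquad t=sr_0/8,\qquad\tau=\tfrac12\min\{1,(nt)^{-1/2}\}.
\]
Then $2Nt<1$. Take $2N$ points $x_{j,\pm1}$, $1\le j\le N$, and $M\ge16/s^2$ further points. For $z\in\{\pm1\}^N$, let the model element $q_z$ be uniform on $\{x_{j,z_j}:j\le N\}$. Let the target $P_z$ give mass $t(1\pm\tau z_j)$ to $x_{j,\pm1}$, and spread its remaining mass uniformly over the further points.

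Every $\mu(q_z)$ has norm $r_0$. Every $\mu(P_z)$ has the same norm $s_0$, where $s^2/32\le s_0^2\le s^2/8\le r_0^2$. Consequently
\[
d_\Phi(q_{z'},P_z)-d_\Phi(q_z,P_z)=2\lambda(s_0)\,t\tau\,\frac{\#\{j:z_j\ne z_j'\}}N.
\]
By~\eqref{eq:elliptic}, all these divergences are at most $4r_0\psi(r_0)$.

If $z,z'$ differ in one coordinate, then $\int\sqrt{dP_z\,dP_{z'}}=1-2t+2t\sqrt{1-\tau^2}\ge1-2t\tau^2$. The $n$-th power of this is at least $1/2$. Under the uniform prior on $z$, inequality~\eqref{eq:lecam} shows that any estimator errs in each coordinate with probability at least $1/16$. Its average regret is therefore at least
\[
\frac{2\lambda(s_0)\,t\tau/16}{4\sqrt{r_0\psi(r_0)}}\ge c\,\Gamma(s,r).
\]
Taking the supremum over $s,r$ gives $\mathfrak G_n\ge c\gamma_n$.

\paragraph{Part 2.}
Put $s=n^{-x}$ and $r=n^{-y}$, with $0\le y\le x$. Then $\Gamma(s,r)=\sqrt\alpha\,n^{-E(x,y)}$, where
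\[
E(x,y)=(\alpha-1)x+(1-\alpha/2)y+\tfrac12(1-x-y)_+.
\]
The sum of the first two terms is linear and nonnegative on this cone. The minimum of $E$ is therefore attained on the triangle $x+y\le1$, where $E$ is affine. Its values at the vertices $(1,0)$, $(\frac12,\frac12)$ and $(0,0)$ are $\alpha-1$, $\alpha/4$ and $1/2$.

\paragraph{Part 3.}
The upper bound follows from Theorem~\ref{thm:universal} and Table~\ref{tab:examples}. For the lower bound let $s=n^{-1/2}$, and fix $c_0\in(2^{\alpha/2-1},1)$. Let $p_0$ give mass $s$ to a point $x_0$ and spread the rest uniformly over $n^3$ other points. The model is $\{\delta_{x_0},q\}$, where $q$ is supported on two further points and $\|\mu(q)\|^\alpha=1-\alpha c_0s^{\alpha-1}$. Such a $q$ exists for large $n$. For $p\in\{p_0,\widehat p_n\}$,
\[
d_\Phi(q,p)-d_\Phi(\delta_{x_0},p)=\alpha\|\mu(p)\|^{\alpha-2}p(\{x_0\})-\alpha c_0s^{\alpha-1}.
\]
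Since $\|\mu(p_0)\|=s(1+o(1))$, the value at $p_0$ is $\alpha(1-c_0+o(1))s^{\alpha-1}$.

With probability tending to one, no point other than $x_0$ is observed twice. Also $\widehat p_n(\{x_0\})/s\to1$ in probability. Hence $\|\mu(\widehat p_n)\|^2/s^2\to2$ in probability, and the value at $\widehat p_n$ is $\alpha(2^{\alpha/2-1}-c_0+o_P(1))s^{\alpha-1}$. So $\widehat\theta_n$ selects $q$ with probability tending to one. All divergences are at most $4\alpha$, so its expected regret is at least $cs^{\alpha-1}=cn^{-(\alpha-1)/2}$ for large $n$. Finally, $(\alpha-1)/2<\min\{\alpha-1,\alpha/4\}$ for $1<\alpha<2$.\qed

\end{document}
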